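# THE BEST POINTWISE CONSTANT IN BANACH'S THEOREM: ASYMPTOTICS FOR NONDEGENERATE CONFIGURATIONS AND AN EXACT FORMULA NEAR THE DIAGONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric tensor has a symmetric best rank-1 approximation. Equivalently, its multilinear form at any $m$ unit vectors is bounded by the largest modulus of its homogeneous form on the sphere. We study the best constant in this inequality when the vectors are prescribed. In fixed dimension, we determine it up to a factor $1+o(1)$ as $m\to\infty$, provided that the vectors have a limiting distribution satisfying a nondegeneracy condition. The answer is an explicit finite sum over planes. The condition holds for almost every choice of two or more vectors repeated in given positive proportions. As an application, we obtain asymptotically sharp bounds for two families of coefficients of real forms. We also determine the constant exactly, in every order and dimension, when the squared distances from the vectors to some line sum to at most a small absolute constant. In that case a Chebyshev tensor is extremal.

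**Key words.** symmetric tensor, best rank-1 approximation, Banach's theorem, nuclear norm, Chebyshev form

**AMS subject classifications.** 15A69, 41A17, 41A44, 90C26

## 1. Introduction

Let $\mathcal A$ belong to the space $\mathrm{Sym}^m(\mathbb R^n)$ of real symmetric tensors of order $m$ and dimension $n$. For a list $X=(x^{(1)},\dots,x^{(m)})$ of unit vectors, write $\mathcal AX=\mathcal Ax^{(1)}\cdots x^{(m)}$. A best rank-1 approximation of $\mathcal A$ is found by maximizing $|\mathcal AX|$. A best symmetric one is found by solving

$$\mu(\mathcal A):=\max\ |\mathcal Ax^m|\quad\text{s.t.}\quad \|x\|=1. \tag{1}$$

Zhang, Ling, and Qi [14, Theorem 2.1] proved that these problems have the same value, that is,

$$|\mathcal AX|\le\mu(\mathcal A). \tag{2}$$

This result goes back to Kellogg [11] and Banach [3]; see also [8].

How far (2) can be improved at a given $X$ is measured by

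$$c(X):=\max\ \mathcal AX\quad\text{s.t.}\quad \mathcal A\in\mathrm{Sym}^m(\mathbb R^n),\ \ \mu(\mathcal A)\le1. \tag{3}$$

Thus $1/c(X)$ is the gain that can be guaranteed when the feasible point $X$ of the multilinear problem is exchanged for a solution of (1). By duality, $c(X)$ is the nuclear norm of the symmetrization of $x^{(1)}\otimes\cdots\otimes x^{(m)}$. When $X$ consists of coordinate vectors, (3) asks how large a coefficient of a real form bounded on the sphere can be, a question already considered in [11].

The closest earlier work is that of Carando and Rodríguez [6]. They proved that $c(X)=1$ if and only if the vectors lie in a plane. They also showed, for fixed $m$ and without a rate, that $c(X)$ can be close to $1$ only when the vectors are close to a plane. The complex equality case was treated in [10] and [6]. Nuclear norms of some small symmetric tensors were evaluated in [9], and a semidefinite method for computing them was given in [12]. For related multivariate Chebyshev problems, $m$th root asymptotics are studied in [4]. These results do not give the size of $c(X)$ for a general list spanning three or more dimensions.

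We solve (3) in two regimes. In the first, $n$ is fixed, $m\to\infty$, and the vectors have a nondegenerate limiting distribution. We prove that

$$c(X)=(1+o(1))\sum_PK(P)\prod_{i=1}^m\|Px^{(i)}\|,$$

where $P$ runs over the orthogonal projections onto finitely many planes and $K(P)\ge1$ is explicit. The upper bound improves (2). The lower bound is a construction showing that no further improvement is possible, even by a constant factor. In the second regime, the squared distances from the vectors to a line have a sufficiently small sum. There we prove, for all $m$ and $n$, that (3) is solved exactly by one of the Chebyshev forms studied in [1].

Section 2 contains the asymptotic formula, its proof, and the application to coefficients. Section 3 contains the exact formula.

We use the following notation. For complex vectors, $z\cdot w=\sum z_jw_j$ is bilinear and $\|z\|$ is the Euclidean norm. Matrices carry the operator norm. Lines and planes pass through the origin, and a plane is identified with the orthogonal projection onto it. Real tensors act on complex vectors by complex multilinearity. We write $a_m\sim b_m$ if $a_m/b_m\to1$.

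## 2. The best constant for tensors of large order

Fix $n\ge3$, put $d=n-2$, and let $S$ be a compact subset of the unit sphere. For a probability measure $\nu$ on $S$ and a plane $P$, define

$$F_\nu(P)=\int\log\|Px\|\,d\nu(x).$$

Choose an orthonormal basis $a,b$ of $P$ and an orthonormal basis of $P^\perp$. For $z\in\mathbb C^n$, put

$$\zeta(z)=(a+ib)\cdot z,\qquad \zeta'(z)=(a-ib)\cdot z,$$

and let $h(z)\in\mathbb C^d$ be the coordinates of $z$ along $P^\perp$. For real $x$ we have $|\zeta(x)|=\|Px\|$. If $Px\ne0$ on $S$, define a number and two complex symmetric matrices by

$$\beta=\int\frac{\bar\zeta}{\zeta}\,d\nu,\qquad \tau=\int\frac{hh^\top}{\zeta^2}\,d\nu,\qquad \Gamma=\beta I+2\tau .$$

Our assumption is the following.

**(H)** Every plane $P$ that maximizes $F_\nu$ satisfies $Px\neq0$ on $S$ and $\|\Gamma\|<1$.

We shall see that $\|\Gamma\|<1$ says exactly that the Hessian of $F_\nu$ at the maximizer is nonsingular, and that (H) implies $|\beta|<1$. Let $\sigma_1,\dots,\sigma_d$ be the singular values of

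$$B=(I-\bar\beta\Gamma)^{-1}(\Gamma-\beta I),$$

and put

$$K(P)=\left(\frac{(1-|\beta|^2)^d}{|\det(I-\bar\beta\Gamma)|\,\prod_{l=1}^d(1-\sigma_l)}\right)^{1/2}. \tag{4}$$

All $\sigma_l$ are less than $1$, by the identity

$$\|(I-\bar\beta\Gamma)x\|^2-\|(\Gamma-\beta I)x\|^2=(1-|\beta|^2)(\|x\|^2-\|\Gamma x\|^2). \tag{5}$$

The number $K(P)$ does not depend on the chosen bases.

**THEOREM 2.1.** *Let $n\geq 3$ be fixed. Let $X_m$ be lists of $m$ points of $S$ whose empirical measures $\nu_m$ converge weakly to $\nu$ as $m\to\infty$, and assume* (H). *Then $F_\nu$ has finitely many maximizers $P_1,\dots,P_N$. For large $m$, the function $F_{\nu_m}$ has exactly one critical plane $P_{j,m}$ near $P_j$, and*

$$c(X_m)\sim\sum_{j=1}^NK(P_j)\,\Pi_{j,m},\qquad\text{where}\quad \Pi_{j,m}=\prod_{x\in X_m}\|P_{j,m}x\|. \tag{6}$$

Subsection 2.1 collects the geometric facts that we need. Subsection 2.2 identifies $K(P)$ as the value of an extremal problem for entire functions. The upper bound in (6) is proved in subsection 2.3, and tensors that match it are constructed in subsection 2.4.

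### 2.1. Complex coordinates at a plane

For $t,u\in\mathbb C$ and $y,v\in\mathbb C^d$, viewed as vectors in the complexification of $P^\perp$, put

$$z(t,y)=\tfrac12(a-ib)+\tfrac t2(a+ib)+y,\qquad w(u,v)=(a+ib)+u(a-ib)+v.$$

The coordinates $(\zeta,\zeta',h)$ of $z(t,y)$ are $(1,t,y)$. Moreover,

$$z(t,y)\cdot w(u,v)=1+tu+y\cdot v,\qquad w(u,v)\cdot x=\zeta+u\bar\zeta+v\cdot h\quad(x\in\mathbb R^n).$$

If $u=-v\cdot v/4$, then $w\cdot w=0$. The real and imaginary parts of $w$ are then orthogonal and of equal length, and the plane $P_v$ that they span satisfies $\|P_vx\|=\sqrt2\,|w\cdot x|/\|w\|$. The map $v\mapsto P_v$ is a chart near $P$. If $Px\ne0$ on $S$, expanding the logarithm gives

$$F_\nu(P_v)=F_\nu(P)+\mathrm{Re}\Big(v\cdot\!\int\frac h\zeta\,d\nu\Big)-\frac14\big(\|v\|^2+\mathrm{Re}\,v^\top\Gamma v\big)+O(\|v\|^3). \tag{7}$$

Recall Takagi's factorization: every complex symmetric matrix equals $U\Sigma U^\top$, with $U$ unitary and $\Sigma$ the diagonal matrix of its singular values. It shows that the quadratic part of (7) is negative definite exactly when $\|\Gamma\|<1$.

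Assume (H). Since $F_\nu$ is upper semicontinuous, its maximizers form a nonempty compact set. By (7) they are isolated, so there are finitely many. Near each of them, $F_{\nu_m}\to F_\nu$ with all derivatives. The implicit function theorem gives the planes $P_{j,m}\to P_j$, and we choose their bases to converge as well. Note that

$$m^{-1}\log\Pi_{j,m}\to F^*:=\max F_\nu. \tag{8}$$

If $|\beta|=1$ at a maximizer $P$, then $Px$ lies on one line for $\nu$-almost every $x$. Every plane containing that line is then a maximizer, which is impossible. Hence $|\beta|<1$.

For $z\in\mathbb C^n$, let $s_1\ge s_2$ be the singular values of the $n\times2$ matrix $[\mathrm{Re}\,z,\mathrm{Im}\,z]$. The Lie norm $L(z)=s_1+s_2$ and the norm $L^*(z)=s_1$ are complex norms, dual to each other under $z\cdot w$. We have

$$L(z)^2=\|z\|^2+\big(\|z\|^4-|z\cdot z|^2\big)^{1/2}.$$

At $z=z(t,y)$ we have $\|z\|^2=\frac12(1+|t|^2)+\|y\|^2$ and $z\cdot z=t+y\cdot y$. Therefore, locally uniformly for $|t|<1$,

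$$\log L(z(t,y))=H_t(y)+O(\|y\|^4),\qquad H_t(y):=\frac{\|y\|^2-\mathrm{Re}(\bar t\,y\cdot y)}{1-|t|^2}. \tag{9}$$

Also, $s_1-s_2=|t|$ at $z(t,0)$.

**LEMMA 2.1.** *If $\mu(\mathcal A)\le1$, then $|\mathcal Az^m|\le\frac12\big((s_1+s_2)^m+(s_1-s_2)^m\big)\le L(z)^m$.*

*Proof.* We use an inequality of Duffin and Schaeffer [5, Chapter 6]: a real trigonometric polynomial $f$ of degree at most $m$, with $|f|\le1$ on $\mathbb R$, satisfies $|f(i\theta)|\le\cosh m\theta$ for real $\theta$.

After multiplication by a unimodular number, $z=s_1a'+is_2b'$ with $a',b'$ real and orthonormal. By continuity we may assume $s_1>s_2$. Write $s_1\pm s_2=\rho e^{\pm\theta}$. Then $z=\rho(a'\cos i\theta+b'\sin i\theta)$, and the inequality applies to $f(\varphi)=\mathcal A(a'\cos\varphi+b'\sin\varphi)^m$. □

**LEMMA 2.2.** *Under* (H), *the function*

$$\Phi([w])=\int\log|w\cdot x|\,d\nu(x)-\log L^*(w)$$

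*on $\mathbb{CP}^{n-1}$ has maximum $F^*$. It attains this value only at the $2N$ points $[a_j\pm ib_j]$, where $a_j,b_j$ is the basis of $P_j$.*

*Proof.* Scale $w$ so that $w=a'+i\rho b'$, with $a',b'$ orthonormal and $0\le\rho\le1$. Let $P'$ be their span. Then $|w\cdot x|\le\|P'x\|$, so $\Phi([w])\le F_\nu(P')\le F^*$. Equality requires that $P'$ be a maximizer, and that either $\rho=1$ or $b'\cdot x=0$ almost everywhere. The latter is excluded because $|\beta|<1$. □

The next lemma is a version of the Cauchy–Fantappiè–Leray formula; see [2] for that theory. Call a smooth map $w\mapsto\mathbf z(w)\in\mathbb C^n$ a *section* if

$$\mathbf z(w)\cdot w=1,\qquad \mathbf z(\lambda w)=\lambda^{-1}\mathbf z(w)\quad(\lambda\in\mathbb C\setminus\{0\}).$$

The form $\Omega=\frac{1}{2\pi i}\,d(\mathbf z\cdot dw)$ is well defined on projective space, since rescaling $w$ changes $\mathbf z\cdot dw$ by the closed form $d\lambda/\lambda$.

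**LEMMA 2.3.** *For every section defined on $\mathbb C^n\setminus\{0\}$,*

$$\mathcal AX=\binom{m+n-1}{n-1}\int_{\mathbb{CP}^{n-1}}\mathcal A\mathbf z^m\prod_{x\in X}(w\cdot x)\ \Omega^{n-1}. \tag{10}$$

*Proof.* For $\mathbf z=\bar w/\|w\|^2$, the form $\Omega^{n-1}$ is the unitarily invariant probability measure. By Schur's lemma, the mean of $(\mathbf zw^\top)^{\otimes m}$ is the symmetrizer divided by its rank. This gives (10) for that section.

In general, the integrand is the pullback of a holomorphic form of degree $2n-2$ on the manifold $\{zw^\top:z\cdot w=1\}$. That manifold has complex dimension $2n-2$, so the form is closed. Any two sections are homotopic through their convex combinations. Stokes' theorem completes the proof. □

### 2.2. A Gaussian extremal problem

Fix $\beta$ and $\Gamma=\beta I+2\tau$ with $|\beta|<1$ and $\|\Gamma\|<1$. For an entire function $\psi$ on $\mathbb C^d$ with $\psi=O(e^{H_\beta})$, define

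$$\mathcal L\psi=\frac1{(2\pi)^d}\int_{\mathbb C^d}\psi\Big(\frac{\bar v+\beta v}2\Big)\exp\Big(-\frac12\|v\|^2-\frac12v^\top(\tau+\beta I)v\Big)\,dv,$$

where $dv$ is Lebesgue measure. A direct computation gives

$$H_\beta\Big(\frac{\bar v+\beta v}2\Big)=\frac14\big(\|v\|^2+\mathrm{Re}(\beta\,v\cdot v)\big). \tag{11}$$

The integrand is therefore bounded by a multiple of the integrable function $\exp(-\frac14\|v\|^2-\frac14\mathrm{Re}\,v^\top\Gamma v)$.

For a complex symmetric matrix $W$ with $\|W\|<1$, put

$$\Psi_W(t,Z)=\exp\big(Z^\top W(I+tW)^{-1}Z\big),\qquad |t|\le1.$$

If $|t|<1$, then $W(I+tW)^{-1}=(W_t-\bar tI)/(1-|t|^2)$, where $W_t=(W+\bar tI)(I+tW)^{-1}$. As in (5), $\|W_t\|<1$. Hence $|\Psi_W(t,Z)|\le e^{H_t(Z)}$.

**PROPOSITION 2.1.** *Let $K$ be given by* (4). *Every entire $\psi$ with $|\psi|\le e^{H_\beta}$ satisfies $|\mathcal L\psi|\le K$. Moreover, $\sup_W|\mathcal L\Psi_W(\beta,\cdot)|=K$.*

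*Proof.* Put $\delta=1-|\beta|^2$, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. We first show that, for $\xi\in\mathbb C^d$ and $|\lambda-2\bar\beta/\delta|<2/\delta$,

$$\mathcal L\big(e^{-\lambda Z\cdot Z/2+\xi\cdot Z}\big)=\det(I-\lambda\tau)^{-1/2}\exp\big(-\tfrac12\xi^\top\tau(I-\lambda\tau)^{-1}\xi\big). \tag{12}$$

For $\lambda=0$, this follows from the reproducing formula

$$(2\pi)^{-d}\int f(v)\,e^{\xi\cdot\bar v/2-\|v\|^2/2}\,dv=f(\xi),$$

applied to $f(v)=\exp(\frac12\beta\,\xi\cdot v-\frac12v^\top(\tau+\beta I)v)$. The integral converges because $\|\tau+\beta I\|=\frac12\|\Gamma+\beta I\|<1$. For small negative $\lambda$, replace $\xi$ by $\xi+\sqrt{-\lambda}\,G$ in the case $\lambda=0$ and take expectations.

Now write $\lambda=2(\bar\beta+\kappa)/\delta$ with $|\kappa|<1$. The function on the left of (12) is $O(e^{H_\beta})$, locally uniformly in $(\kappa,\xi)$. The matrix

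$$\delta(I-\lambda\tau)=(I-\bar\beta\Gamma)(I-\kappa B)$$

is invertible. Both sides of (12) are thus holomorphic in the whole disc, and (12) follows by analytic continuation.

Next write

$$\psi(Z)=e^{-\bar\beta Z\cdot Z/\delta}\,\chi(Z/\sqrt\delta).$$

The condition $|\psi|\le e^{H_\beta}$ becomes $|\chi(Y)|\le e^{\|Y\|^2}$. Let $-B=U\Sigma U^\top$ be a Takagi factorization. We claim that

$$\mathcal L\psi=D\ \mathbb E\,\chi\big(U(\Sigma/2)^{1/2}G\big),\qquad\text{where}\quad D^2=\frac{\delta^d}{\det(I-\bar\beta\Gamma)}. \tag{13}$$

For $\chi(Y)=e^{\xi\cdot Y}$, both sides equal $D\exp(-\frac14\xi^\top B\xi)$, by (12) with $\kappa=0$. Differentiation in $\xi$ gives (13) for polynomials $\chi$. For general $\chi$, the Fejér means of its expansion in homogeneous polynomials satisfy the same bound and converge pointwise. Dominated convergence proves (13).

It follows that

$$|\mathcal L\psi|\le|D|\ \mathbb E\exp\Big(\tfrac12\sum_l\sigma_lG_l^2\Big)=|D|\prod_l(1-\sigma_l)^{-1/2}=K.$$

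Finally, take $\chi(Y)=\exp(Y^\top W'Y)$ with $W'=\rho\,\bar UU^*$ and $0<\rho<1$. Then (13) gives $|\mathcal L\psi|=|D|\prod_l(1-\rho\sigma_l)^{-1/2}$, which tends to $K$ as $\rho\to1$. Here $\psi=\Psi_W(\beta,\cdot)$ for $W=(W'-\bar\beta I)(I-\beta W')^{-1}$, a symmetric matrix of norm less than $1$. □

Taking $\psi=1$ shows that $K\ge1$.

### 2.3. Proof of the upper bound

Let $\beta_j$ and $\mathcal L_j$ be the objects defined by $\nu$ at $P_j$. In the coordinates of $P_{j,m}$, put $\pi_{j,m}=\prod_{x\in X_m}\zeta(x)$, so that $|\pi_{j,m}|=\Pi_{j,m}$. In the same coordinates, define the $j$th *profile* of $\mathcal A_m\in\mathrm{Sym}^m(\mathbb R^n)$ by

$$\Psi_{j,m}(t,Z)=2\,\mathcal A_m\,z\big(t,Z/\sqrt m\big)^m,\qquad |t|<1,\quad Z\in\mathbb C^d.$$

**PROPOSITION 2.2.** *Under the assumptions of Theorem* 2.1, *suppose that $\mu(\mathcal A_m)$ is bounded and that $\Psi_{j,m}\to\Psi_j$ locally uniformly for each $j$. Then*

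$$\mathcal A_mX_m=\sum_{j=1}^N\mathrm{Re}\big(\pi_{j,m}\,\mathcal L_j\Psi_j(\beta_j,\cdot)\big)+o\Big(\sum_{j=1}^N\Pi_{j,m}\Big). \tag{14}$$

*Proof.* We choose the section in (10) so that the integral concentrates at the points of Lemma 2.2. This follows the idea of good contours in complex stationary phase [13]. Put $q_m(w)=\prod_{x\in X_m}w\cdot x$.

*Step 1: a section near $[a_j+ib_j]$.* Work in the coordinates of $P_{j,m}$, and let $\beta_m,\tau_m,\Gamma_m$ be the moments of $\nu_m$ there. They converge to the moments $\beta,\tau,\Gamma$ of $\nu$ at $P_j$. For a constant $\Lambda>0$, define

$$\mathbf z(w(u,v))=\frac{z(t,y)}{1+tu+y\cdot v},\qquad t=\beta_m+\Lambda\bar u,\qquad y=\frac{\bar v+\beta_mv}2 .$$

Then

$$\mathcal A_m\mathbf z^m\,q_m(w)=\pi_{j,m}\ \mathcal A_mz(t,y)^m\ e^{m\phi_m(u,v)},$$

where

$$\phi_m=\int\log\Big(1+u\frac{\bar\zeta}\zeta+\frac{v\cdot h}\zeta\Big)d\nu_m-\log(1+tu+y\cdot v).$$

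Since $P_{j,m}$ is critical, (7) gives $\int h/\zeta\,d\nu_m=0$. With $r^2=|u|^2+\|v\|^2$, we obtain

$$\phi_m=-\Lambda|u|^2+u\,\ell_m(u,v)-\tfrac12\|v\|^2-\tfrac12v^\top(\tau_m+\beta_mI)v+O(r^3). \tag{15}$$

Here $\ell_m$ is complex linear, is independent of $\Lambda$, and converges to some $\ell$. The error is uniform in $m$. By (9) and (11),

$$\mathrm{Re}\,\phi_m+\log L(z(t,y))=-\Lambda|u|^2+\mathrm{Re}(u\ell_m)-\tfrac14\big(\|v\|^2+\mathrm{Re}\,v^\top\Gamma_mv\big)+O(r^3).$$

Fix $\Lambda$ so large that the limiting quadratic form is negative definite. Then, for some $\gamma>0$ and all large $m$,

$$L(\mathbf z)^m|q_m(w)|\le\Pi_{j,m}\,e^{-\gamma mr^2} \tag{16}$$

on a fixed neighborhood of $[a_j+ib_j]$. Near $[a_j-ib_j]$ we make the same construction with the sign of $b$ reversed. We take the $2N$ neighborhoods to be disjoint.

*Step 2: a global section.* Let $[w_0]$ lie outside these neighborhoods. By duality, there is $z_0$ with $z_0\cdot w_0=1$ and $L(z_0)=1/L^*(w_0)$. Consider the local section $z_0/(z_0\cdot w)$. The integral $\int\log|w\cdot x|\,d\nu$ is jointly upper semicontinuous in $(w,\nu)$. By Lemma 2.2, there is therefore $\varepsilon>0$ such that

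$$L(\mathbf z)\,|q_m(w)|^{1/m}\le e^{F^*-\varepsilon} \tag{17}$$

near $[w_0]$, for all large $m$.

Cover the complement of the $2N$ neighborhoods by finitely many such open sets, with closures avoiding the $2N$ points. Combine all the local sections by a partition of unity that is independent of $m$. The resulting section has derivatives bounded uniformly in $m$. It agrees with the sections of Step 1 on smaller fixed neighborhoods $V_j^\pm$.

Outside the sets $V_j^\pm$, every local section in use satisfies (17) with a common $\varepsilon>0$. For those of Step 1, this follows from (8) and (16). Since $L$ is convex, the global section satisfies (17) there too. By Lemma 2.1 and (8), this region contributes $o(\sum_j\Pi_{j,m})$ to (10).

*Step 3: the contribution of $V_j^+$.* Here $\mathbf z\cdot dw=(t\,du+y\cdot dv)/(1+tu+y\cdot v)$. At the origin,

$$\Omega=\frac i{2\pi}\Big(\Lambda\,du\wedge d\bar u+\frac12\sum_ldv_l\wedge d\bar v_l\Big).$$

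Thus $\Omega^{n-1}$ has Lebesgue density $(n-1)!\,\Lambda\pi^{-1}(2\pi)^{-d}$ there.

Replace $(u,v)$ by $(u,v)/\sqrt m$. The Jacobian is $m^{1-n}$, and $(n-1)!\binom{m+n-1}{n-1}\sim m^{n-1}$. Lemma 2.1 and (16) allow dominated convergence. By (15), the contribution of $V_j^+$, divided by $\pi_{j,m}$, tends to

$$\frac{\Lambda}{\pi(2\pi)^d}\iint\frac12\Psi_j\Big(\beta,\frac{\bar v+\beta v}2\Big)\,e^{-\Lambda|u|^2+u\ell(u,v)-\frac12\|v\|^2-\frac12v^\top(\tau+\beta I)v}\,du\,dv .$$

The function $e^{u\ell(u,v)}$ is holomorphic in $u$ and equals $1$ at $u=0$. By the mean value property, integration in $u$ gives $\pi/\Lambda$. The limit is therefore $\frac12\mathcal L_j\Psi_j(\beta_j,\cdot)$.

Reversing the sign of $b$ conjugates $\pi_{j,m}$, $\beta$, and $\tau$. Since $\mathcal A_m$ is real, it replaces $\Psi_j(t,Z)$ by $\overline{\Psi_j(\bar t,\bar Z)}$. Hence $V_j^-$ contributes the conjugate main term, and (14) follows. □

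Now let $\mathcal A_m$ solve (3) for $X_m$. By Lemma 2.1 and (9), its profiles satisfy $|\Psi_{j,m}(t,Z)|\le e^{H_t(Z)}+o(1)$ locally uniformly. By Montel's theorem, every subsequence has a further subsequence on which all profiles converge, with $|\Psi_j|\le e^{H_t}$. Propositions 2.1 and 2.2 then give

$$c(X_m)\le(1+o(1))\sum_jK(P_j)\,\Pi_{j,m}.$$

### 2.4. Proof of the lower bound

We construct a form concentrated near each optimal plane, and make it small where two such planes meet. Fix $0<\varepsilon<1/N$.

For each $j$, let $T_j$ be the finite set of values of $\bar\zeta/\zeta$, in the coordinates of $P_j$, at unit vectors of $\bigcup_{k\ne j}(P_j\cap P_k)$. For $\rho>0$, put

$$\Theta_j(t)=\prod_{t_0\in T_j}\frac{1-\bar t_0t}{1+\rho-\bar t_0t}.$$

This function has modulus at most $1$ on the closed unit disc and vanishes on $T_j$. Also, $\Theta_j(\beta_j)\to1$ as $\rho\to0$. By Proposition 2.1, we can choose $\rho$ and $W$ so that $\Psi=\Theta_j\Psi_W$ satisfies

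$$|\mathcal L_j\Psi(\beta_j,\cdot)|>K(P_j)-\varepsilon .$$

Let $|\omega|=1$ and $s\in\mathbb R^d$. Put $W_1=\omega^2W$ and $x=(I+W_1)^{-1}s$. Since $s$ is real,

$$\|s\|^2-2\,\mathrm{Re}\,s^\top W_1(I+W_1)^{-1}s=\|x\|^2-\|W_1x\|^2\ge\tfrac14(1-\|W\|^2)\|s\|^2 .$$

Hence the continuous function

$$(\omega,s)\mapsto\Psi(\omega^2,\omega s)\,e^{-\|s\|^2/2} \tag{18}$$

has modulus at most $|\Theta_j(\omega^2)|$ and tends to zero uniformly as $\|s\|\to\infty$.

Let $Q_j(t,Z)$ be the average of $\Psi(\lambda^2t,\lambda Z)$ over $|\lambda|=1$ against the Fejér kernel of order $J$. This is a polynomial of degree at most $J$. Since $H_{\lambda^2t}(\lambda Z)=H_t(Z)$, it satisfies $|Q_j|\le e^{H_t}$. As $J\to\infty$, it converges pointwise to $\Psi$, and the Fejér means of (18) converge uniformly. We can therefore fix $J$ so that, for all $j$,

$$|\mathcal L_jQ_j(\beta_j,\cdot)|>K(P_j)-\varepsilon,\qquad |Q_j(\omega^2,\omega s)|\,e^{-\|s\|^2/2}\le|\Theta_j(\omega^2)|+\varepsilon. \tag{19}$$

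For $m>J$, use the coordinates of $P_{j,m}$ to define a homogeneous polynomial of degree $m$,

$$f_{j,m}=\zeta^m\,Q_j\big(\zeta'/\zeta,\ \sqrt m\,h/\zeta\big).$$

Choose unimodular $\kappa_{j,m}$ with $\kappa_{j,m}\pi_{j,m}\mathcal L_jQ_j(\beta_j,\cdot)\ge0$, and define $\mathcal A_m$ by

$$\mathcal A_mx^m=\sum_j\mathrm{Re}\big(\kappa_{j,m}f_{j,m}(x)\big),\qquad x\in\mathbb R^n .$$

*The norm of $\mathcal A_m$.* Let unit vectors $x_m$ converge to $x$. If $x\notin P_j$, then $f_{j,m}(x_m)=O(m^{J/2}|\zeta(x_m)|^{m-J})\to0$. If $x\in P_j$, put $\omega=|\zeta|/\zeta$ and $s=\sqrt m\,h/|\zeta|$, both evaluated at $x_m$. Then

$$|f_{j,m}(x_m)|=|Q_j(\omega^2,\omega s)|\,(1+\|s\|^2/m)^{-m/2}.$$

The last factor decreases to $e^{-\|s\|^2/2}$, and the convergence remains uniform after multiplication by $(1+\|s\|)^J$. So (19) gives $\limsup|f_{j,m}(x_m)|\le1+\varepsilon$. If $x$ also lies in another optimal plane, the bound improves to $\varepsilon$, because $\Theta_j$ vanishes on $T_j$. Since $N\varepsilon<1$, compactness of the sphere yields

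$$\limsup\mu(\mathcal A_m)\le1+\varepsilon. \tag{20}$$

*The profiles of $\mathcal A_m$.* The term $f_{j,m}$ contributes exactly $\kappa_{j,m}Q_j$ to the $j$th profile. Its conjugate contributes $O(|t|^{m-J})$, locally uniformly.

For $k\ne j$, evaluate the coordinate $\zeta$ or $\zeta'$ of $P_k$ at the point $z(t,0)$ of $P_j$. The result is an affine function of $t$. When $|t|=1$, the point $z(t,0)$ is a unimodular multiple of a real unit vector $x\in P_j$, and every such $x$ occurs. The modulus of the affine function is then $\|P_kx\|$, which is at most $1$ and is not always $1$. By the maximum principle, it is less than $1$ for $|t|<1$. Thus the terms with $k\ne j$ tend to zero locally uniformly in the $j$th profile.

Consequently $\Psi_{j,m}-\kappa_{j,m}Q_j\to0$. Apply Proposition 2.2 along subsequences on which the $\kappa_{j,m}$ converge. By (19),

$$\mathcal A_mX_m\ge\sum_j\big(K(P_j)-\varepsilon-o(1)\big)\Pi_{j,m}.$$

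Divide by $\mu(\mathcal A_m)$, use (20), and let $\varepsilon\to0$. This completes the proof of Theorem 2.1. □

### 2.5. An application: Repeated vectors and coefficients of real forms

We first show that (H) is generic for repeated vectors.

**THEOREM 2.2.** *Fix $n\ge3$, $r\ge2$, and positive numbers $\alpha_1,\dots,\alpha_r$ with sum $1$. For almost every choice of unit vectors $y_1,\dots,y_r$, condition* (H) *holds for $S=\{y_1,\dots,y_r\}$ and $\nu=\sum\alpha_i\delta_{y_i}$. For such vectors,* (6) *holds whenever $X_m$ consists of $k_i$ copies of each $y_i$ and $k_i/m\to\alpha_i$.*

*Proof.* Rescaling the $y_i$ only adds a constant to $F_\nu$, so we let them vary in $\mathbb R^n\setminus\{0\}$. We may assume that they are not collinear.

At a maximizer $P$, all $Py_i$ are nonzero. They also span $P$. Otherwise they would lie on a line, and a plane containing that line and some $y_i$ outside it would give a larger value.

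Consider the open set of all $(y_1,\dots,y_r,P)$ with these two properties. By (7), the gradient in $P$ is represented by $\sum\alpha_ih(y_i)/\zeta(y_i)$. The numbers $1/\zeta(y_i)$ span $\mathbb C$ over $\mathbb R$. Varying the real vectors $h(y_i)$ therefore moves the gradient in every direction of $\mathbb C^d$. By parametric transversality, for almost every $(y_1,\dots,y_r)$ all critical planes in this open set are nondegenerate. □

For a multi-index $k=(k_1,\dots,k_n)$ of length $m$, let $C(k)$ be the largest coefficient of $x_1^{k_1}\cdots x_n^{k_n}$ in a real form of degree $m$ whose modulus is at most $1$ on the unit sphere. Put $M(k)=m!/(k_1!\cdots k_n!)$. Inequality (2) gives $C(k)\le M(k)$.

**THEOREM 2.3.** *Fix $n\ge3$, and let $m\to\infty$ with $k_i/m\to\alpha_i>0$ for every $i$.*

(i) *If $\alpha_1>1/2$, then*

$$C(k)\sim\Big(\frac{4\alpha_1}{2\alpha_1-1}\Big)^{(n-2)/2}M(k)\prod_{i=2}^n\Big(\frac{k_i}{m-k_1}\Big)^{k_i/2}.$$

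(ii) *If $n=3$ and all $\alpha_i<1/2$, then, with $\Delta=\prod_{i=1}^3\frac{1-2\alpha_i}{\alpha_i}$,*

$$C(k)\sim\frac{4}{\sqrt{1-\sqrt{1-\Delta}}}\ M(k)\prod_{i=1}^3\Big(\frac{2k_i}m\Big)^{k_i/2}.$$

*Proof.* We have $C(k)=M(k)c(X_m)$, where $X_m$ contains the coordinate vector $e_i$ exactly $k_i$ times. The numbers $p_i=\|Pe_i\|^2$ satisfy $0\le p_i\le1$ and $\sum p_i=2$. Under these constraints, $\sum\alpha_i\log p_i$ has a unique maximizer. The planes $P_{j,m}$ are obtained from the planes below by replacing $\alpha_i$ with $k_i/m$.

In case (i), the maximizer is $p_1=1$ and $p_i=\alpha_i/(1-\alpha_1)$ for $i\ge2$. It is realized by the $2^{n-2}$ planes spanned by $a=e_1$ and $b=(0,\pm\sqrt{p_2},\dots,\pm\sqrt{p_n})$. Since $\sum_{i\ge2}h(e_i)h(e_i)^\top=I$, we find

$$\beta=2\alpha_1-1,\qquad\tau=-(1-\alpha_1)I,\qquad\Gamma=(4\alpha_1-3)I.$$

Thus (H) holds, and (4) gives $K=(\alpha_1/(2\alpha_1-1))^{(n-2)/2}$.

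In case (ii), the maximizer is $p_i=2\alpha_i$. It is realized by the four planes whose normals have coordinates $\pm\sqrt{1-2\alpha_i}$. Put $\omega_i=\overline{\zeta(e_i)}/\zeta(e_i)$. From $\sum\zeta(e_i)^2=0$ we get $\beta=\sum\alpha_i\omega_i=0$. Hence

$$\Gamma=\sum_i(1-2\alpha_i)\omega_i=\omega_1+\omega_2+\omega_3 .$$

The relation $\sum\alpha_i\omega_i=0$ also gives $2\,\mathrm{Re}(\omega_1\bar\omega_2)=(\alpha_3^2-\alpha_1^2-\alpha_2^2)/(\alpha_1\alpha_2)$, and similarly for the other pairs. Summing, we obtain $|\Gamma|^2=1-\Delta<1$. So (H) holds and $K=(1-|\Gamma|)^{-1/2}$.

In both cases, Theorem 2.1 gives the assertion. □

*Example 2.1.* By (ii) and Stirling's formula, the largest coefficient of $(x_1x_2x_3)^k$ is asymptotic to $\frac{2\sqrt3}{\pi k}\,6^{3k/2}$. The bound obtained from (2) has order $27^k/k$, while $6^{3/2}<14.7$.

## 3. The exact constant near the diagonal

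In this section $m,n\ge2$ are arbitrary. Given a unit vector $e$, write $x=te+v$ with $v\perp e$. Define the Chebyshev tensor $\mathcal T_e$ by

$$\mathcal T_ex^m=\mathrm{Re}\,(t+i\|v\|)^m .$$

At a unit vector making an angle $\theta$ with $e$, this form equals $\cos m\theta$. Thus $\mu(\mathcal T_e)=1$.

**THEOREM 3.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. If $\sum_{i=1}^m\mathrm{dist}(x^{(i)},\ell)^2\le\varepsilon_0$ for some line $\ell$, then*

$$c(X)=\max_{\|e\|=1}|\mathcal T_eX| .$$

*If, in addition, $X$ spans $\mathbb R^n$, then problem* (3) *has a unique solution, and it has the form $\pm\mathcal T_e$.*

As in the Duffin–Schaeffer refinement of Markov's inequality [7], the bound will use the constraint on $\mathcal A$ only at the extreme points of the Chebyshev form.

We need some notation. For $f\perp e$, define

$$\mathcal G_fx^m=(f\cdot v)\,\frac{\mathrm{Im}\,(t+i\|v\|)^m}{\|v\|}.$$

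The derivative of $\mathcal T_e$ as $e$ moves in the direction $f$ is $m\mathcal G_f$. For a symmetric tensor $\mathcal R$, let $R_k$ be the restriction of $\mathcal Re^{m-k}$ to $e^\perp$, and write $R_k(v)=\mathcal Re^{m-k}v^k$. For $\mathcal T_e$, these forms are $(-1)^{k/2}\|v\|^k$ for even $k$ and zero for odd $k$. For $\mathcal G_f$, they are $(-1)^{(k-1)/2}(f\cdot v)\|v\|^{k-1}$ for odd $k$ and zero for even $k$.

When all $e\cdot x^{(i)}$ are positive, write $x^{(i)}=(e\cdot x^{(i)})(e+\xi_i)$ with $\xi_i\perp e$, and put

$$p=\prod_ie\cdot x^{(i)},\qquad \eta=\sum_i\xi_i,\qquad\sigma=\|\eta\|^2+\sum_i\|\xi_i\|^2 .$$

For a quadratic form $Q$ on $e^\perp$, put $E_Q=Q(\eta)+\sum_iQ(\xi_i)$.

**LEMMA 3.1.** *Let $Q$ be positive semidefinite, and suppose that $|R_k(v)|\le k^4Q(v)\|v\|^{k-2}$ for $3\le k\le m$. If $\sigma\le1/16$, then, with an absolute constant $C$,*

$$\Big|p^{-1}\mathcal RX-R_0-R_1(\eta)-\tfrac12R_2(\eta)+\tfrac12\sum_iR_2(\xi_i)\Big|\le C\sqrt\sigma\,E_Q .$$

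*Proof.* We may assume $\sigma>0$. By multilinearity, $p^{-1}\mathcal RX$ is the sum over $k$ of $R_k$ applied to the $k$th elementary symmetric function of the $\xi_i$, formed in the symmetric algebra. The terms with $k\le2$ are the ones displayed.

Let $k\ge3$ and $\|v_1\|,\dots,\|v_k\|\le1$. Polarization with independent random signs gives

$$|R_k(v_1,\dots,v_k)|\le\frac1{k!}\,\mathbb E\Big|R_k\Big(\sum_l\pm v_l\Big)\Big|\le\frac{k^{k+2}}{k!}\sum_lQ(v_l)\le k^23^k\sum_lQ(v_l). \tag{21}$$

By Newton's identities, the $k$th elementary symmetric function is an average, over the permutations of $k$ symbols, of signed products of power sums of total degree $k$. The power sum of degree $j$ can be written as $\sum_la_lv_l^j$, where

$$a_l\ge0,\qquad\|v_l\|\le1,\qquad\sum_la_l\le\sigma^{j/2},\qquad\sum_la_lQ(v_l)\le\sigma^{j/2-1}E_Q .$$

For $j\ge2$, normalize the nonzero $\xi_i$. For $j=1$, use the single vector $\eta/\sqrt\sigma$.

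By (21), the $k$th term is at most $k^33^k\sigma^{k/2-1}E_Q$ in modulus. Summing over $k\ge3$ proves the lemma. □

**LEMMA 3.2.** *Suppose that $R_1=0$, and that $(-1)^j\mathcal Rx^m\ge0$ for all unit $x$ with $e\cdot x=\cos(j\pi/m)$, $0\le j<m$. Then $R_0\ge0$ and $R_2\le0$. Moreover, $Q(v)=R_0\|v\|^2-R_2(v)$ satisfies $|R_k(v)|\le k^4Q(v)\|v\|^{k-2}$ for $3\le k\le m$.*

*Proof.* The case $j=0$ gives $R_0\ge0$. Fix a unit vector $v\perp e$, and put

$$\rho(t)=\mathcal R(te+v)^m=\sum_k\binom mkR_k(v)t^{m-k},\qquad g(t)=\frac{\mathrm{Im}(t+i)^m}m=\prod_{j=1}^{m-1}(t-t_j),$$

where $t_j=\cot(j\pi/m)$. Since $R_1=0$, the polynomial $\rho-R_0tg$ has degree at most $m-2$. Lagrange interpolation and the sign assumption give

$$\rho(t)=R_0\,t\,g(t)-\sum_ja_j\frac{g(t)}{t-t_j},\qquad a_j=-\frac{\rho(t_j)}{g'(t_j)}\ge0 .$$

Comparing the coefficients of $t^{m-2}$, we find $0\le\sum a_j\le-\binom m2R_2(v)$.

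The coefficient of $t^{m-1-2l}$ in $g$ has modulus $\binom m{2l+1}/m$. This is the $l$th elementary symmetric function of the squares of the positive roots, so it cannot increase when one of them is omitted. If $t_j\neq0$, write

$$\frac{g}{t-t_j}=(t+t_j)\,\frac{g}{t^2-t_j^2}$$

and use $|t_j|\le m$. It follows that the coefficient of $t^{m-k}$ in $g/(t-t_j)$ has modulus at most $\binom m{k-2}$. The same bound is immediate if $t_j=0$.

The coefficient of $t^{m-k}$ in $tg$ has modulus at most $\binom mk$. Therefore

$$|R_k(v)|\le R_0+\frac{\binom m2\binom m{k-2}}{\binom mk}\,|R_2(v)|\le R_0+k^4|R_2(v)|\le k^4Q(v).\qquad\square$$

**PROPOSITION 3.1.** *There is an absolute constant $\sigma_0>0$ with the following property. Suppose that $e$ is a critical point of $e\mapsto\mathcal T_eX$ on the sphere, that all $e\cdot x^{(i)}$ are positive, and that $\sigma\le\sigma_0$. Then $\mathcal T_e$ solves* (3). *It is the only solution if $X$ spans $\mathbb R^n$.*

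*Proof.* Criticality means that $\mathcal G_fX=0$ for every $f\perp e$. Let $\mu(\mathcal A)\le1$, and choose $f$ so that

$$\mathcal R=\mathcal T_e-\mathcal A+\mathcal G_f$$

has $R_1=0$. At unit vectors with $e\cdot x=\cos(j\pi/m)$, we have $\mathcal T_ex^m=(-1)^j$ and $\mathcal G_fx^m=0$. Hence Lemma 3.2 applies. Let $Q$ be the form that it provides.

Define $f'\perp e$ by $f'\cdot v=Q(\eta,v)$, using the bilinear form of $Q$. Then

$$|f'\cdot v|\,\|v\|\le Q'(v):=\tfrac12\big(Q(\eta)\|v\|^2+Q(v)\big),\qquad E_{Q'}\le E_Q .$$

Apply Lemma 3.1 to $\mathcal G_{f'}$ and $Q'$. Since $\mathcal G_{f'}X=0$, we get $Q(\eta)\le C\sqrt\sigma E_Q$.

Now apply Lemma 3.1 to $\mathcal R$. For small $\sigma_0$,

$$\frac{\mathcal T_eX-\mathcal AX}{p}=\frac{\mathcal RX}p\ge\Big(1-\frac\sigma2\Big)R_0+\frac12E_Q-Q(\eta)-C\sqrt\sigma E_Q\ge\frac12R_0+\frac14E_Q\ge0 .$$

Thus $\mathcal T_e$ is optimal.

Suppose that equality holds and $X$ spans $\mathbb R^n$. Then $E_Q=0$ and the $\xi_i$ span $e^\perp$, so $Q=0$. By Lemma 3.2, $\mathcal R=0$, that is, $\mathcal A=\mathcal T_e+\mathcal G_f$. The form of $\mathcal A$ attains its maximum $1$ at $e$, so its tangential gradient there vanishes. This forces $f=0$. □

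*Proof of Theorem 3.1.* It remains to find a suitable critical point. Let $e_0$ maximize $\prod|e\cdot x^{(i)}|$ on the sphere. The square of this maximum is at least $1-\varepsilon_0$. Changing the signs of some $x^{(i)}$ does not affect the assertion, so we may assume that all $e_0\cdot x^{(i)}$ are positive.

The gradient of $\log p$ on the sphere is $\eta$, and its Hessian is $-mI-\sum\xi_i\xi_i^\top$. At $e_0$ we therefore have $\eta=0$. Also, since $p^{-2}=\prod(1+\|\xi_i\|^2)$, we have $\sum\|\xi_i\|^2\le2\varepsilon_0$ there.

Consider the closed spherical cap of radius $\sqrt{\varepsilon_0}/m$ about $e_0$. The number $\|\xi_i\|$ is the tangent of the angle between $e$ and $x^{(i)}$. For small $\varepsilon_0$, it follows that on the cap

$$\|\xi_i(e)\|\le2\big(\|\xi_i(e_0)\|+\sqrt{\varepsilon_0}/m\big),\qquad\sum_i\|\xi_i(e)\|^2\le24\varepsilon_0 .$$

The eigenvalues of the Hessian thus lie in $[-2m,-m]$. At distance $r$ from $e_0$, this gives $mr\le\|\eta\|\le2mr$. In particular, $\sigma\le28\varepsilon_0$ on the cap.

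Apply Lemma 3.1 to $\mathcal T_e$ with $Q(v)=\|v\|^2$, and use $p=1-\frac12\sum\|\xi_i\|^2+O(\sigma^2)$. We obtain

$$\mathcal T_eX=1-\tfrac12\|\eta\|^2+O(\varepsilon_0^{3/2}),$$

with an absolute implied constant. At the center $\eta=0$, whereas $\|\eta\|^2\ge\varepsilon_0$ on the boundary. For small $\varepsilon_0$, the maximum over the cap is therefore attained at an interior point. Proposition 3.1 applies at that point. □

*Example 3.1.* Let $m=n=3$ and $x^{(i)}=e\cos\theta+v_i\sin\theta$, where $v_1,v_2,v_3\perp e$ are unit vectors at mutual angles $2\pi/3$. By symmetry, $e$ is critical. For all sufficiently small $\theta$, Proposition 3.1 gives the exact value

$$c(X)=\cos\theta\,\big(1+\tfrac12\sin^2\theta\big).$$

*Example 3.2.* Theorem 3.1 needs a smallness assumption. For the standard basis $X$ of $\mathbb R^3$, the value $\mathcal T_eX$ is four times the product of the coordinates of $e$, and is at most $4/(3\sqrt3)$. The form $3\sqrt3\,x_1x_2x_3$ is bounded by $1$ on the sphere and gives the larger value $\sqrt3/2$. Hence $\varepsilon_0<2$.

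**Final remark.** Theorem 2.1 does not cover degenerate optimal planes. These occur in the coefficient problem when $n\ge4$ and all $\alpha_i<1/2$, where the optimal planes form a family of positive dimension. We leave that case open, along with the transition $\max_i\alpha_i=1/2$ and the largest admissible $\varepsilon_0$ in Theorem 3.1.
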